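# A Short Proof for Dynamic Facility Location in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya, Goranci, Jiang, Qian and Zhang (ICML 2024) showed that facility location in $\mathbb{R}^d$ with a uniform opening cost admits a fully dynamic $O(c)$-approximation, for every $c\ge1$, with $\tilde O(\mathrm{poly}(d)\,n^{1/c+o(1)})$ amortized update time and $O(1)$ amortized recourse. We give a short proof of this theorem, and of the reduction to nearest-neighbor oracles behind it. Here $n$ is a known bound on the number of points, and the guarantees hold with high probability over any polynomially long update sequence fixed in advance. The algorithm has a single opening rule, which we analyze directly against an optimal solution. Apart from standard tail bounds, the only result we import is a locality-sensitive hash family for Euclidean space.

## 1. Introduction

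Facility location is a basic model of clustering. Given a set of points in a metric space, we open facilities at some of them, pay a fixed price for each facility, and pay for the distance from every point to its nearest facility. In the *fully dynamic* version, points are inserted and deleted over time. An algorithm is then judged by its approximation ratio, its update time, and its *recourse*, the number of facilities it opens or closes per update.

In general metrics, Cohen-Addad et al. (2019) obtained constant approximation and constant amortized recourse with near-linear update time. Goranci et al. (2018) obtained much faster updates in low dimension, with an exponential dependence on the dimension. Bhattacharya et al. (2024a) were the first to reach sublinear update time in high dimension. We give a new proof of their result.

**Theorem 1.1.** *Let $c\ge1$. Consider facility location in $\mathbb{R}^d$ with a uniform opening cost, under $\mathrm{poly}(n)$ insertions and deletions. Suppose that the updates are fixed in advance, start from the empty set, and keep at most $n$ points present, where $n$ is known. There is an algorithm that, with high probability, maintains an $O(c)$-approximate solution at all times, with $\tilde O(\mathrm{poly}(d)\,n^{1/c+o(1)})$ amortized update time and $O(1)$ amortized recourse.*

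We also recover their more general theorem. In any metric with a $\rho$-approximate dynamic nearest-neighbor oracle running in time $O(\tau)$, one gets ratio $O(\rho^2)$, amortized update time $\tilde O(\tau)$ and amortized recourse $O(1)$ (Theorem 4.2). The original analysis likewise treats the updates as independent of the algorithm's random choices. It also assumes a polynomially bounded aspect ratio, which we do not need.

### 1.1. Technical Overview

The original proof estimates the radii of Mettu & Plaxton (2003) with a near-neighbor indicator built from clusters and witnesses. It then rounds the two-rule algorithm of Czumaj et al. (2024), and simulates the rounded algorithm using a second layer of random hashing. The approximation guarantee of Czumaj et al. and the recourse reduction of Cohen-Addad et al. (2019) are cited. We replace all of this with three elementary steps. In this overview the opening cost is 1 and the oracle is exact.

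**One Opening Rule.** Give each point a uniform label in $[0,1]$. Let $t(p)$ be the least $r\in\{1,\frac12,\dots,\frac1n\}$ such that some point within distance $r$ of $p$ has label at most $r$. Open $p$ if its own label is at most $t(p)$. The point that determines $t(p)$ is either open or has at most half the $t$-value of $p$. Hence $p$ is always within $O(t(p))$ of a facility. In expectation, both $\sum_p t(p)$ and the number of facilities are $O(\mathrm{Opt})$, because the smallest of $m$ labels is about $1/m$.

**Maintaining the Rule.** At scale $r$ we attach points to nearby *leaders*, which are the points of label at most $r$. Only an $r$-fraction of the points are leaders, so we can afford to reattach $O(\log n)/r$ points for each deleted leader. A larger group can be left alone, since a ball with that many points contains another leader with high probability.

**High Probability and Constant Recourse.** The number of facilities plus $\sum_p t(p)$ is an explicit bound on the cost, up to a constant. We run $O(\log n)$ copies and output the one with the smallest bound. We keep that solution, with local repairs, for a number of updates proportional to the bound.

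### 1.2. Related Work

Testing density at scale $r$ by sampling at rate $r$ comes from Bhattacharya et al. (2024a), who build on Bădoiu et al. (2005). We also take from them the use of repeated oracle queries to absorb the uncovered points near a new point. Random labels were used to select facilities by An et al. (2015) and Czumaj et al. (2024). Opening a point with probability proportional to a distance goes back to Meyerson (2001), and giving priority to smaller radii goes back to Mettu & Plaxton (2003). Chan et al. (2018) pay for reclustering with the small chance that a deleted point is a center.

The epochs of Section 4.2 are those of Cohen-Addad et al. (2019). Replacing a deleted center by a nearby surviving point is also standard; see Bhattacharya et al. (2024b) and Fan (2026). Appendix A uses the usual hash tables (Har-Peled et al., 2012), and views them as a fixed approximate threshold graph as Bateni et al. (2023) do.

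Our contribution is the opening rule with its cost bound and direct analysis, together with the data structure of Section 3. We know of no other proof of Theorem 1.1 besides the original one.

## 2. Preliminaries

Scale distances so that the opening cost is 1. For the current point set $P$, let
$$\mathrm{cost}(F)=|F|+\sum_{p\in P}\mathrm{dist}(p,F),\qquad \mathrm{Opt}(P)=\min_{F\subseteq P}\mathrm{cost}(F).$$
We must explicitly maintain a set $F\subseteq P$ and an estimate of $\mathrm{Opt}(P)$.

We may assume that the whole sequence has at most $n$ updates. Indeed, we can restart after every $n$ updates by inserting the current points into a fresh instance. The preceding $n$ updates pay for the time and recourse of the restart, and each instance sees at most $2n$ updates. We rename this bound $n$ and round it up to a power of two.

"With high probability" (whp) means with probability at least $1-n^{-b}$, for any prescribed constant $b$. It therefore survives a union bound over polynomially many restarts. Hidden constants may depend on $b$, and $\tilde O$ hides factors polylogarithmic in $n$.

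**Notation.** Fix $K=\lceil\alpha\log n\rceil$ for a sufficiently large constant $\alpha$. The *scales* are $1,\frac12,\frac14,\dots,\frac1n$. Let $W$ be the set of all points that are ever inserted, where each insertion counts as a new point. In the analysis we use
$$\mathrm{Opt}^*(P)=\min_{F\subseteq W}\mathrm{cost}(F)\le \mathrm{Opt}(P).$$
An insertion does not decrease $\mathrm{Opt}^*$. A deletion decreases it by at most 1, since we could open a facility at the deleted point.

**Near-Neighbor Oracle.** A *$(\rho,\tau)$-oracle*, with $\rho,\tau\ge1$, stores a set $S$ and supports insertions, deletions and the following query, each in $O(\tau)$ time.

> $\mathrm{Near}(x,S,r)$ returns a point of $S$ within distance $\rho r$ of $x$, or returns $\bot$. It may return $\bot$ only if no point of $S$ is within distance $r$ of $x$.

The choice among valid answers is arbitrary, and may even depend on our random bits. A $\rho$-approximate nearest-neighbor oracle gives such an oracle. Return $x$ if $x\in S$, and otherwise return the approximate nearest neighbor if it is within distance $\rho r$.

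We assume $\rho\le n$, as otherwise opening every point is a $\rho$-approximation. We only query *radii* $r$ that are powers of two in $[1/n,8\rho]$, and there are $O(\log n)$ of these.

### 2.1. A Static Algorithm

**Algorithm 1** (on input $P$)

1. Give each $p\in P$ an independent uniform label $h(p)\in[0,1]$.
2. Assign each $p\in P$ a scale $t(p)$, in any way that satisfies both conditions below.
   - **(R1)** If $r$ is a scale, and some $q\in P$ (possibly $p$) has $h(q)\le r$ and $\mathrm{dist}(p,q)\le r$, then $t(p)\le r$.
   - **(R2)** Some $q\in P$ has $h(q)\le t(p)$ and $\mathrm{dist}(p,q)\le 2\rho\, t(p)$.
3. Return $A=\{p\in P: h(p)\le t(p)\}$ and $U=|A|+\sum_{p\in P}t(p)$.

The first lemma shows that $U$ always bounds the cost of $A$. The second shows that $U$ is likely to be small.

**Lemma 2.1.** *Every $p\in P$ has $\mathrm{dist}(p,A)\le4\rho\,t(p)$. Hence $\mathrm{cost}(A)\le4\rho\,U$.*

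*Proof.* We use induction on $r=t(p)$, from small scales to large. Let $q$ be the point given by (R2). Since $h(q)\le r$, applying (R1) to $q$ gives $t(q)\le r$. If $t(q)=r$, then $q\in A$. Otherwise $t(q)\le r/2$, and $\mathrm{dist}(q,A)\le2\rho r$ by induction. In both cases $\mathrm{dist}(p,A)\le2\rho r+2\rho r$. ∎

**Lemma 2.2.** *With probability at least $1/2$ over the labels, every valid choice of $t$ gives $U\le16\,\mathrm{Opt}^*(P)$.*

*Proof.* Let $s(p)$ be the least scale $r$ for which some $q\in P\setminus\{p\}$ has $h(q)\le r$ and $\mathrm{dist}(p,q)\le r$. If there is none, let $s(p)=1$. By (R1) we have $t(p)\le s(p)$, so
$$U\le \bar U:=\sum_{p\in P}\big(\mathbf 1[h(p)\le s(p)]+s(p)\big).$$
The variable $\bar U$ depends only on the labels. Since $s(p)$ is independent of $h(p)$, we have $\mathbb E[\bar U]=2\sum_p\mathbb E[s(p)]$.

Take a solution attaining $\mathrm{Opt}^*(P)$, and assign each point to a nearest facility. Consider a cluster $C$ of $m\ge1$ points with facility $o$, and let $D=\sum_{p\in C}\mathrm{dist}(p,o)$. We claim that
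$$\sum_{p\in C}\mathbb E[s(p)]\le4(1+D).\tag{1}$$
This is clear for $m=1$. For $m\ge2$, let $q_p$ be the point with the smallest label in $C\setminus\{p\}$. Rounding up to a scale gives
$$s(p)\le2\max\{h(q_p),\ 1/n,\ \mathrm{dist}(p,q_p)\}\le 2\big(h(q_p)+1/m+\mathrm{dist}(p,o)+\mathrm{dist}(q_p,o)\big),$$
where the first inequality is trivial if the maximum exceeds 1. The minimum of $m-1$ uniform labels has mean $1/m$. Also $q_p$ is uniform in $C\setminus\{p\}$, so $\sum_{p\in C}\mathbb E[\mathrm{dist}(q_p,o)]=D$. Summing over $p\in C$ gives the bound $2(1+1+D+D)$, which is (1).

Summing (1) over the clusters gives $\mathbb E[\bar U]\le8\,\mathrm{Opt}^*(P)$. Markov's inequality finishes the proof. ∎

## 3. A Key Building Block

From now on, each point receives its label when it is inserted. This section maintains what (R1) and (R2) require at a single scale.

**Theorem 3.1.** *Fix a scale $r$, and call $p$ sampled if $h(p)\le r$. Given a $(\rho,\tau)$-oracle, we can maintain a set of covered points of $P$, and report every change to it, so that whp the following hold at all times for all $p\in P$.*

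*(i) If a sampled point of $P$ is within distance $r$ of $p$, then $p$ is covered.*

*(ii) If $p$ is covered, then a sampled point of $P$ is within distance $2\rho r$ of $p$.*

*Whp, the amortized update time is $\tilde O(\tau)$.*

### 3.1. Proof of Theorem 3.1

We keep one oracle for the set $X\subseteq P$ of sampled points, and one for the set $V\subseteq P$ of uncovered points. The covered points are partitioned into groups. Each group $G_q$ has a *leader* $q$, which is a sampled point that may since have been deleted. Two invariants hold after every update.

**Invariant 3.2.** No point of $V$ is within distance $r$ of a point of $X$.

**Invariant 3.3.** Every member of $G_q$ is within distance $\rho r$ of $q$. If $q$ has been deleted, then $|G_q|>K/r$.

The subroutine $\mathrm{Place}(p)$ calls $\mathrm{Near}(p,X,r)$. If the answer is a point $q$, it adds $p$ to $G_q$. Otherwise it adds $p$ to $V$.

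**Inserting a Point $p$.** If $p$ is sampled, add it to $X$ and create an empty group $G_p$. Then, as long as $\mathrm{Near}(p,V,r)$ returns a point, move that point from $V$ to $G_p$. Finally, whether or not $p$ is sampled, call $\mathrm{Place}(p)$.

**Deleting a Point $p$.** Remove $p$ from $V$ or from its group, and also from $X$ if it is sampled. If some group now has a deleted leader and at most $K/r$ members, *dissolve* it: discard the group and call $\mathrm{Place}$ on each member. Only $G_p$ and the group that contained $p$ need to be checked.

**Correctness.** A point enters $V$ only when no point of $X$ is within distance $r$. A point that enters $X$ clears its $r$-neighborhood out of $V$. This gives Invariant 3.2, and hence (i). Invariant 3.3 holds by construction.

For (ii), fix a time and a point $q\in W$. The ball $\{x\in P:\mathrm{dist}(x,q)\le\rho r\}$ does not depend on the labels. If it has more than $K/r$ points, it contains no sampled point with probability at most $(1-r)^{K/r}\le e^{-K}$. By a union bound over at most $n^2$ choices, whp every such ball with more than $K/r$ points contains a sampled point.

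Now let $p\in G_q$. If $q\in P$, then $q$ itself proves (ii). Otherwise the ball around $q$ has more than $K/r$ points by Invariant 3.3. It therefore contains a sampled point, which is within distance $2\rho r$ of $p$.

**Update Time.** Consider the first $T$ updates. We make $O(1)$ oracle operations per update, per call to $\mathrm{Place}$, and per point moved out of $V$. Each such move can be charged to the call that put the point into $V$. So it suffices to count calls to $\mathrm{Place}$.

By a Chernoff bound, at most $6rT+K$ of the inserted points are sampled, except with probability $2^{-K}$. Whp this holds for all $T\le n$. Each sampled point leads one group, which is dissolved at most once and has at most $\min(K/r,T)$ members at that moment. The number of calls is thus at most
$$T+(6rT+K)\min(K/r,T)\le 8KT.\qquad∎$$

## 4. The Dynamic Algorithm

Section 4.1 maintains a good run of Algorithm 1. Section 4.2 turns it into a solution with constant recourse, and Section 4.3 specializes to $\mathbb{R}^d$.

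### 4.1. Maintaining a Solution and Its Cost Bound

**Theorem 4.1.** *Given a $(\rho,\tau)$-oracle, we can explicitly maintain $K$ runs of Algorithm 1 on $P$. Whp, the amortized update time is $\tilde O(\tau)$, and at all times every run satisfies (R1) and (R2) and the smallest $U$ among the runs is at most $16\,\mathrm{Opt}^*(P)$.*

*Proof.* The runs use independent labels. Within a run, apply Theorem 3.1 at every scale, and let $t(p)$ be the least scale at which $p$ is covered. This exists because every point is sampled, and hence covered, at scale 1. Properties (i) and (ii) give (R1) and (R2). Whenever a point is inserted, is deleted or changes its status at some scale, we update $t$, $A$ and $U$ in $O(\log n)$ time. There are $O(\log^2 n)$ structures in total, so the time bound follows.

At any fixed time, the event of Lemma 2.2 fails in all $K$ runs with probability at most $2^{-K}$. A union bound over the $n$ times completes the proof. ∎

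By Lemma 2.1, the smallest $U$ satisfies $U/16\le\mathrm{Opt}(P)\le4\rho\,U$. It serves as our estimate of the optimal value.

### 4.2. Achieving Constant Recourse

**Theorem 4.2.** *Consider any metric with a $(\rho,\tau)$-oracle, and an update sequence as in Theorem 1.1. There is an algorithm that whp maintains an $O(\rho^2)$-approximate solution $F\subseteq P$ at all times, with $\tilde O(\tau)$ amortized update time and $O(1)$ amortized recourse.*

We prove the theorem in the rest of this subsection.

**The Algorithm.** We feed every update to the runs of Theorem 4.1, and keep one more oracle for $Z=P\setminus F$. The updates are divided into *epochs*.

After the first update of an epoch, take the run with the smallest $U$. For the rest of the epoch, $A$, $t$ and $U$ denote its values at this moment. Close all of $F$ and open all of $A$. Each facility $a\in A$ starts with itself as its *anchor*. The epoch lasts for $\lfloor U/32\rfloor$ further updates, which are handled as follows.

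- An inserted point is opened, and has no anchor.
- A deleted point is removed from $F$ or $Z$. If it was a facility with anchor $a$, call $\mathrm{Near}(a,Z,r)$ for all radii $r$ in increasing order. Open the first point returned, if there is one, and give it the anchor $a$.

**Approximation Ratio.** Condition on the guarantees of Theorem 4.1. Fix a time in an epoch and a point $p\in Z$. The set $Z$ only shrinks during an epoch, so $p$ has been in $Z$ since the epoch began. By Lemma 2.1, some $a\in A$ has $\mathrm{dist}(p,a)\le4\rho\,t(p)$.

One of the radii lies in $[4\rho\,t(p),\,8\rho\,t(p)]$. Because $p$ was in $Z$, every search from $a$ so far has succeeded at that radius or earlier. Hence some open facility is within distance $8\rho^2t(p)$ of $a$, and so $\mathrm{dist}(p,F)\le12\rho^2t(p)$. Since $|F|\le|A|+U/32$, we get
$$\mathrm{cost}(F)\le |A|+U/32+12\rho^2\sum_{p\in Z}t(p)\le13\rho^2U.$$
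When the epoch began, $\mathrm{Opt}^*$ was at least $U/16$, and it has since dropped by at most $U/32$. Therefore $\mathrm{cost}(F)\le416\rho^2\,\mathrm{Opt}(P)$.

**Recourse and Update Time.** We count the openings during the first $T$ updates.

- Updates other than the first of an epoch open at most one facility each, for a total of at most $T$.
- A completed epoch has more than $U/32\ge|A|/32$ updates. The starts of completed epochs therefore open at most $32T$ facilities in total.
- The start of the last epoch opens at most $T$ facilities.

Every closing is preceded by an opening, so the total recourse is at most $68T$. Each update, opening and closing takes $\tilde O(\tau)$ time beyond the work in Theorem 4.1. This proves Theorem 4.2. ∎

### 4.3. Euclidean Spaces

It remains to supply the oracle. The construction is standard, and we give it in Appendix A.

**Lemma 4.3.** *Let $c\ge1$, and let $W\subseteq\mathbb{R}^d$ be a fixed set of at most $n$ points, not known to the algorithm. There is a randomized $(\rho,\tau)$-oracle with $\rho^2=O(c)$ and $\tau=\mathrm{poly}(d)\,n^{1/c+o(1)}$. Whp, its answers are valid simultaneously for all $x\in W$, all $S\subseteq W$ and all radii.*

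*Proof of Theorem 1.1.* Every set we store is a subset of $W$, and every query point lies in $W$. So whp all answers of the oracle in Lemma 4.3 are valid, even though our queries depend on earlier answers. Now apply Theorem 4.2. ∎

## A. Proof of Lemma 4.3

We use the following hash family.

**Theorem A.1** (Andoni & Indyk, 2006). *For every $\rho>1$, $r>0$, $d$ and sufficiently large $n$, there is a distribution over functions $g$ on $\mathbb{R}^d$, each sampled and evaluated in $\mathrm{poly}(d)\,n^{o(1)}$ time, such that*

- *$\Pr[g(x)=g(y)]\ge p_1$ whenever $\|x-y\|_2\le r$, and*
- *$\Pr[g(x)=g(y)]\le p_2$ whenever $\|x-y\|_2>\rho r$.*

*Here $p_1\ge n^{-o(1)}$, $p_2\le1/2$, and $\ln(1/p_1)/\ln(1/p_2)\le1/\rho^2+o(1)$.*

*Proof of Lemma 4.3.* Let $n^{-b}$ be the target failure probability. Set
$$\beta=b+4,\qquad \rho=\sqrt{\beta c},\qquad k=\Big\lceil\frac{\beta\ln n}{\ln(1/p_2)}\Big\rceil,\qquad J=\big\lceil\beta\,p_1^{-k}\ln n\big\rceil.$$
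Then $k=O(\log n)$ and $p_2^k\le n^{-\beta}$. Also $p_1^{-k}\le p_1^{-1}n^{\beta/\rho^2+o(1)}$, so $J\le n^{1/c+o(1)}$.

For each radius $r$, store $S$ in $J$ tables. Each table is keyed by a tuple of $k$ independent functions from Theorem A.1. The functions are sampled once and shared by all the sets we store. The query $\mathrm{Near}(x,S,r)$ returns any point of $S$ that has the same key as $x$ in some table for $r$, and returns $\bot$ if there is none. Using balanced search trees, the initial sampling and each operation take $\mathrm{poly}(d)\,n^{1/c+o(1)}$ time.

Fix a radius $r$ and two points of $W$. If their distance is at most $r$, they collide in no table with probability at most $(1-p_1^k)^J\le n^{-\beta}$. If their distance exceeds $\rho r$, they collide in some table with probability at most $Jn^{-\beta}$. There are at most $n^2$ pairs and $O(\log n)$ radii, so the probability that any of these failures occurs is at most $n^{3-\beta+o(1)}\le n^{-b}$. If none occurs, every answer is valid for every $x\in W$ and $S\subseteq W$. ∎
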